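# From Squared-Error Hardness to Optimal Hardcores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dwork, Lee, Lin, and Tankala proved that a function into $[0,1]$ that is $\alpha$-hard in squared error has a $\gamma$-hardcore of density $\alpha^2\gamma/4$, at the price of a factor $O(\alpha^{-6}\gamma^{-4})$ in circuit size. We determine how far this lemma can be improved. For hardcore measures, and for hardcore sets in a large population, the optimal density is $3\alpha$ (for $\alpha\le 1/6$, as $\gamma\to0$) and the optimal size loss is $\Theta(\alpha^{-3/2}\gamma^{-2})$. Both lower bounds hold unconditionally for Boolean circuits. We also determine both parameters, up to constant factors, for functions into $[0,1]^d$. Already for $d=2$, the density must vanish with $\gamma$.

## 1 Introduction

A basic question in average-case complexity is whether a function that is mildly hard on its whole domain must be extremely hard on part of it. For Boolean functions, Impagliazzo's *hardcore lemma* [Imp95] says that it must, and the parameters are well understood. A function on which all small circuits err with probability $\delta$ has a hardcore of the optimal density $2\delta$ [Hol05]. Bringing the advantage on the hardcore down to $\gamma$ costs a factor $O(\log(1/\delta)/\gamma^2)$ in circuit size [KS99, BHK09, VZ13]. This loss is necessary for strongly black-box proofs [LTW11], and its factor $1/\gamma^2$ is necessary unconditionally [BHKT24, Kum25].

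Using multicalibration, Dwork, Lee, Lin, and Tankala [DLLT23, Section 7] obtained a hardcore lemma for *real-valued* functions. Suppose that every circuit built from $T=O(\alpha^{-6}\gamma^{-4})$ tests in a class $\mathcal C$ has mean squared error above $\alpha$ in approximating $p^*:\mathcal X\to[0,1]$. They find a set $S$ of density $\alpha^2\gamma/4$ such that
$$\operatorname{Cov}(c,p^*\mid S)<\gamma\operatorname{Var}(p^*\mid S)\qquad\text{for all }c\in\mathcal C.$$
Multi-group fairness has also yielded stronger Boolean hardcore lemmas [CDV24, CGKR25] and characterizations of pseudoentropy [HV25]. Most recently, Gopalan, Prabhakaran, and Tankala [GPT26] characterized hardness under convex losses on finite label sets by means of *masking channels*. Their certificate for squared loss on binary labels is a signed, unbounded weight function. We know of no earlier lower bound for the real-valued lemma beyond those inherited from the Boolean case, and no improvement of its parameters. Our results are as follows.

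| Range | Hardcore | Density | Size loss $T$ |
|---|---|---|---|
| $[0,1]$ | set [DLLT23] | $\ge\alpha^2\gamma/4$ | $O(\alpha^{-6}\gamma^{-4})$ |
| $[0,1]$ | measure, or set in a large population | $3\alpha$ (for $\alpha\le\frac16$, $\gamma\to0$) | $\Theta(\alpha^{-3/2}\gamma^{-2})$ |
| $[0,1]^d$, $d\ge2$ | measure | $\Theta(\alpha^{d-1/2}\gamma^{d-1})$ | $\Theta(\alpha^{-d-1/2}\gamma^{-d-1})$ |
| $[0,1]$ | set, in full generality | $\Theta(\alpha\gamma)$ | $O(\alpha^{-2}\gamma^{-3})$ |

**The Optimal Density.** A function that looks like a fair coin on a $4\alpha$ fraction of its domain, and is easy elsewhere, has hardness $\alpha$. The natural analogue of Holenstein's theorem would therefore give density $4\alpha$. This analogue is false. We show that as $\gamma\to0$, the hardness needed to force a hardcore of density $\rho$ is exactly
$$A(\rho)=\frac\rho3-\frac{(2\rho-1)_+^3}{12\rho^2}.$$
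This function increases from $A(0)=0$ to $A(1)=1/4$, so it covers every possible level of hardness (Theorems 3.1 and 4.1).

**The Optimal Size Loss.** For every fixed $\varepsilon>0$, we obtain density $(3-\varepsilon)\alpha$ with $T=O(\alpha^{-3/2}\gamma^{-2})$. Conversely, we construct functions that are $\alpha$-hard for Boolean circuits of size $\Omega(\alpha^{-3/2}\gamma^{-2})\cdot s$ and have no $\gamma$-hardcore *of any density* against circuits of size $s$ (Theorem 4.2). The dependence on the hardness, which is at most logarithmic for Boolean functions, is thus polynomial for real-valued functions, whatever the method of proof.

**From One Dimension to Many.** A prediction over $\ell$ outcomes consists of $d=\ell-1$ numbers, so the multiclass setting calls for vector-valued targets. Here we find that real-valued functions are exceptional: only for $d=1$ can the density be independent of $\gamma$. Each further dimension multiplies the size loss by $\Theta(1/(\alpha\gamma))$ (Theorems 4.2 and 5.1).

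**From Measures Back to Sets.** Random rounding turns our measures into sets when the population is large compared with $T\log|\mathcal C|$. The lemma of [DLLT23] makes no such assumption. In that generality, we show that the optimal density is $\Theta(\alpha\gamma)$ (Theorem 6.1). The same barrier applies to any proof whose hardcore is a level set of a predictor built from the tests. The size loss in the last row of the table is the one entry that we do not determine.

**Organization.** Section 2 fixes the definitions. Section 3 proves the improved lemma, and Section 4 constructs the matching examples. Section 5 treats vector-valued functions, and Section 6 treats sets in full generality.

**General Notation.** We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. To *clip* a number to an interval is to replace it with the nearest point of the interval. Powers of two may have negative exponents. Implicit constants depend only on $d$ unless stated otherwise.

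## 2 The Hardcore Framework

**Individuals and Tests.** An individual $i$ is drawn from a fixed distribution on a finite population $\mathcal X$. We regard functions on $\mathcal X$ as random variables, so $\mathbb E[f]$ means $\mathbb E[f(i)]$. We are given a *target* $p^*:\mathcal X\to[0,1]^d$, with coordinates $p_1^*,\dots,p_d^*$, and a nonempty class of *tests* $\mathcal C\subseteq[0,1]^{\mathcal X}$.

**Hardness.** Following [DLLT23], let $R_T(\mathcal C)$ consist of the functions computed by circuits that access the individual through at most $T$ gates from $\mathcal C$ and use $\operatorname{poly}(T)$ further constants, arithmetic operations, and comparisons. The target is *$(\alpha,T)$-hard* if $\mathbb E\|p^*-h\|_2^2>\alpha$ for all $h\in R_T(\mathcal C)$. Our examples remain hard for arbitrary functions of $T$ tests.

**Hardcores.** A *measure* is a function $w:\mathcal X\to[0,1]$ with positive *density* $\mathbb E[w]$. We identify a set with its indicator. The subscript $w$ refers to the reweighted distribution, so $\mathbb E_w[f]=\mathbb E[wf]/\mathbb E[w]$. Put $\operatorname{Var}_w(p^*)=\sum_k\operatorname{Var}_w(p_k^*)$. The measure is *$\gamma$-hardcore* if
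$$|\operatorname{Cov}_w(c,p_k^*)|<\gamma\operatorname{Var}_w(p^*)\qquad\text{for all }c\in\mathcal C,\ k\in[d].$$
In particular, the variance must be positive. The classes in our examples are closed under $c\mapsto1-c$, so the lower bounds also apply to the one-sided condition of [DLLT23].

**Boolean Circuits.** When discussing Boolean circuits, we use the uniform distribution on $\{0,1\}^n$ and gates of fan-in two. Real outputs are written in binary, and output wires count toward the size. There are $2^{O(s\log s)}$ circuits of size at most $s$, for $s\ge n$. Every Boolean function of $\log_2K$ bits has a circuit of size $O(K/\log K)$ [Lup58].

**The Logistic Potential.** Let $\phi(z)=\ln(1+e^{-z})$ and $\omega(z)=-\phi'(z)=1/(1+e^z)$. Then $z_-<\phi(z)\le e^{-z}$, and for $|t|\le1$,
$$\phi(z+t)-\phi(z)=\ln\big(1+\omega(z)(e^{-t}-1)\big)\le\omega(z)(-t+t^2).\tag{1}$$

**The Density Curve.** For $\rho\in(0,1]$ and $\mu\in[0,1]$, let
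$$Q_\rho(\mu)=\min\Big\{\rho\mu(1-\mu),\ \frac\mu2,\ \frac{1-\mu}2\Big\},\qquad\mu_0=\Big(1-\frac1{2\rho}\Big)_+.$$
The function $Q_\rho$ is concave, with slopes in $[-\frac12,\frac12]$. Its quadratic term attains the minimum on $[\mu_0,1-\mu_0]$ and exceeds it by $\rho\mu(\mu_0-\mu)$ on $[0,\mu_0]$. By symmetry,
$$2\int_0^1Q_\rho=\frac\rho3-\frac23\rho\mu_0^3=A(\rho).\tag{2}$$

## 3 Hardcore Measures via Threshold Boosting

In this section, we prove the improved lemma for $d=1$.

**Theorem 3.1 (Optimal hardcore lemma).** *For $\rho,\gamma,\delta\in(0,1]$, there is $T=O(\delta^{-3/2}\gamma^{-2})$ such that every $(A(\rho)+\delta,T)$-hard function $p^*:\mathcal X\to[0,1]$ has a $\gamma$-hardcore measure $w$ of density at least $\rho$. Moreover, $\mathbb E[w]\operatorname{Var}_w(p^*)=\Omega(\delta^{3/2})$.*

*If $\mathcal C$ consists of Boolean circuits of size $s$, it suffices to assume hardness against Boolean circuits of size $Ts+\operatorname{poly}(T)$.*

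Since $A(\rho)\le\rho/3$, the choice $\rho=(3-\varepsilon)\alpha$ and $\delta=\varepsilon\alpha/3$ gives the statement in the introduction.

The intuition is as follows. For each $\mu$ on a grid of spacing $\eta\approx\sqrt\delta$, we search for a hardcore with mean exactly $\mu$. If the search fails, it yields a classifier for the event $p^*>\mu$ that uses $O(1/(\gamma\eta)^2)$ tests. If all $1/\eta$ searches fail, the average of the classifiers approximates $p^*$.

### 3.1 Boosting at One Threshold

Fix $\mu\in(0,1)$ and write $y=p^*-\mu$. For $g:\mathcal X\to[0,1]$, define
$$\operatorname{cost}_\mu(g)=\mathbb E[y_+(1-g)+y_-g]=\mathbb E[y_+-gy].$$

Our search is a form of logistic boosting [FHT00] with an optimized soft margin, in the spirit of [SS10, BHK09]. Its last step is Holenstein's clipping [Hol05], which [GPT26] explain in terms of hinge loss. The additional ingredient is to scale each individual's margin by $|y|$. The second-order term in (1) is then proportional to the variance in the hardcore condition, and no logarithmic factor arises.

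**Lemma 3.2.** *Let $\eta\in(0,1]$ and $\tau\ge\eta\,\mathbb E[e^{-|y|/\eta}]$. At least one of the following holds.*

*(a) Some $\gamma$-hardcore measure $w$ has $\mathbb E[w]\ge\tau/(\mu(1-\mu))$ and $\mathbb E[w]\operatorname{Var}_w(p^*)\ge\eta\tau$.*

*(b) Some $g:\mathcal X\to[0,1]$, obtained by clipping an affine combination of at most $\lceil12/(\gamma\eta)^2\rceil$ tests, has $\operatorname{cost}_\mu(g)\le\tau$.*

*Proof.* The constants $0$ and $1$ have costs $\mathbb E[y_+]$ and $\mathbb E[y_-]$, so we may assume that both exceed $\tau$. For $F:\mathcal X\to\mathbb R$, define
$$\Psi(F)=\min_{a,b\in\mathbb R}\Big\{\mathbb E\big[\phi(yF-ay_+-by_-)\big]-\tau(a+b)\Big\}.$$
The expression in braces is at least $a_+\mathbb E[y_+]+b_+\mathbb E[y_-]-\tau(a+b)-\mathbb E|yF|$. This tends to infinity with $|a|+|b|$, so the minimum is attained.

At a minimizer, put $w=\omega(yF-ay_+-by_-)$. Differentiating in $a$ and $b$ gives
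$$\mathbb E[wy_+]=\mathbb E[wy_-]=\tau.$$
Thus $\mathbb E_w[p^*]=\mu$. Since $-\mu\le y\le1-\mu$, we also have
$$\mathbb E[w]\ge\frac\tau{1-\mu}+\frac\tau\mu=\frac\tau{\mu(1-\mu)}.$$
Applying the inequality $x^2\ge x-e^{-x}$ to $x=|y|/\eta\ge0$ gives
$$\mathbb E[w]\operatorname{Var}_w(p^*)=\mathbb E[wy^2]\ge2\eta\tau-\eta^2\,\mathbb E[e^{-|y|/\eta}]\ge\eta\tau.$$

Suppose (a) fails. Then $w$ is not hardcore, so $\pm\mathbb E[wyc]\ge\gamma\,\mathbb E[wy^2]$ for some test $c$ and some sign. Keeping $a,b$ fixed and using (1),
$$\Psi\Big(F\pm\frac\gamma2c\Big)-\Psi(F)\le\Big(-\frac{\gamma^2}2+\frac{\gamma^2}4\Big)\mathbb E[wy^2]\le-\frac{\gamma^2\eta\tau}4.$$
The choice $a=b=-1/\eta$ shows that
$$\Psi(0)\le\mathbb E[e^{-|y|/\eta}]+2\tau/\eta\le3\tau/\eta.$$
Starting from $F=0$, we therefore reach $\Psi(F)\le0$ within $\lceil12/(\gamma\eta)^2\rceil$ steps.

For this $F$ and its minimizer, the inequality $\phi(z)>z_-$ gives
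$$\mathbb E\big[y_+(a-F)_++y_-(b+F)_+\big]<\tau(a+b).$$
In particular, $a+b>0$. Let $g$ be $(F+b)/(a+b)$ clipped to $[0,1]$. Then $1-g\le(a-F)_+/(a+b)$ and $g\le(b+F)_+/(a+b)$, which proves (b). ∎

### 3.2 Combining the Thresholds

The next lemma is a discrete form of the classical representation of squared loss as a mixture of threshold losses [Sch89, EGJK16]. Averaging threshold classifiers also appears in the probing reduction of [LZ05].

**Lemma 3.3.** *Let $\eta=1/m$ and $\mu_k=(k-\frac12)\eta$ for $k\in[m]$. For any $g_1,\dots,g_m:\mathcal X\to[0,1]$, the average $h=\eta\sum_kg_k$ satisfies*
$$\mathbb E[(p^*-h)^2]\le2\eta\sum_k\operatorname{cost}_{\mu_k}(g_k)+\eta^2/4.$$

*Proof.* Fix an individual with target value $p$. The step function equal to $g_k$ on $((k-1)\eta,k\eta)$ takes values in $[0,1]$ and has integral $h$. Its first moment $\eta\sum_kg_k\mu_k$ is therefore at least $\int_0^ht\,dt=h^2/2$. Hence
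$$(p-h)^2\le p^2-2\eta\sum_kg_k(p-\mu_k).$$
If $a\eta$ is a multiple of $\eta$ nearest to $p$, then
$$2\eta\sum_k(p-\mu_k)_+\ge2\eta\sum_{k\le a}(p-\mu_k)=p^2-(p-a\eta)^2\ge p^2-\eta^2/4.$$
Combine the two inequalities and take expectations. ∎

*Proof of Theorem 3.1.* Let $m=\lceil\sqrt{11/\delta}\,\rceil$, with $\eta$ and $\mu_k$ as above. Set
$$q_k=\mathbb E[e^{-|p^*-\mu_k|/\eta}],\qquad\tau_k=\rho\mu_k(1-\mu_k)+\eta q_k+\eta^2.$$
Summing two geometric series gives $\sum_kq_k<4$. Apply Lemma 3.2 to each pair $(\mu_k,\tau_k)$. If (a) ever holds, the measure has density at least $\rho$ and satisfies $\mathbb E[w]\operatorname{Var}_w(p^*)\ge\eta^3$, so we are done.

Otherwise, let $g_k$ be the cheapest of three functions: the one from (b), the constant $0$, and the constant $1$. Write $\bar p=\mathbb E[p^*]$. Since $(p-\mu)_+\le p(1-\mu)$ and $(p-\mu)_-\le(1-p)\mu$ for $p\in[0,1]$,
$$\operatorname{cost}_{\mu_k}(g_k)\le Q(\mu_k)+\eta q_k+\eta^2,\quad\text{where }Q(\mu)=\min\{\rho\mu(1-\mu),\,(1-\bar p)\mu,\,\bar p(1-\mu)\}.$$
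The sum $Q(\mu)+Q(1-\mu)$ is at most each of $2\rho\mu(1-\mu)$, $\mu$, and $1-\mu$. As the grid is symmetric, $\sum_kQ(\mu_k)\le\sum_kQ_\rho(\mu_k)$.

On an interval of length $\eta$ over which the slope of a concave function drops by $D$, the midpoint rule overestimates the integral by at most $D\eta^2/8$. The slope of $Q_\rho$ drops by at most $1$ in total, so (2) gives $2\eta\sum_kQ_\rho(\mu_k)\le A(\rho)+\eta^2/4$. By Lemma 3.3,
$$\mathbb E[(p^*-h)^2]\le A(\rho)+\big(\tfrac14+8+2+\tfrac14\big)\eta^2\le A(\rho)+\delta-\eta^2/2.$$
The predictor $h$ uses $O(\eta^{-3}\gamma^{-2})$ tests, contradicting hardness.

If the tests are Boolean, each $g_k$ is a function of the integer $2F/\gamma\in[-T,T]$. Counters and lookup tables of size $\operatorname{poly}(T)$ then compute $h$ to within $\eta^2/4$, which adds at most $\eta^2/2$ to its error. This proves the statement about Boolean circuits. ∎

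### 3.3 Rounding to a Set

As in [Imp95], we pass to a set by independent sampling.

**Corollary 3.4.** *There is a constant $c_0>0$ with the following property. Suppose that $\mathcal C$ is finite and*
$$\pi:=\max_j\Pr[i=j]\le c_0\gamma^2\delta^{3/2}/\ln(2|\mathcal C|).$$
*Then the hypothesis of Theorem 3.1, with a larger constant in $T$, yields a $\gamma$-hardcore set of density at least $(1-\gamma/8)\rho$.*

For circuits of size $s\ge n$, the assumption holds once $2^n$ exceeds a constant times $Ts\log s$.

*Proof.* Take a $(\gamma/4)$-hardcore measure $w$ from Theorem 3.1. Put $y=p^*-\mathbb E_w[p^*]$, $W=\mathbb E[wy^2]=\Omega(\delta^{3/2})$, $\lambda=\mathbb E[w]\ge W$, and $\theta=\gamma/8$. Include each $j$ in $S$ independently with probability $w(j)$.

If $|f|\le|y|$, then $\mathbb E[(\mathbf 1_S-w)f]$ is a sum of independent centered terms, each bounded by $\pi$, with total variance at most $\pi W$. By Bernstein's inequality, its absolute value exceeds $\theta W$ with probability at most $2e^{-\theta^2W/(3\pi)}$. The same bound holds for the event $|\Pr[S]-\lambda|>\theta\lambda$. For small $c_0$, some $S$ avoids this event and those for $f=y$, $f=y^2$, and all $f=cy$ with $c\in\mathcal C$. For this set,
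$$\Pr[S]\,|\operatorname{Cov}(c,p^*\mid S)|\le|\mathbb E[\mathbf 1_Scy]|+|\mathbb E[\mathbf 1_Sy]|\le(\gamma/4+2\theta)W=\gamma W/2,$$
whereas
$$\Pr[S]\operatorname{Var}(p^*\mid S)\ge(1-\theta)W-\frac{\theta^2W^2}{(1-\theta)\lambda}>\frac W2.\qquad∎$$

## 4 Lower Bounds on Density and Size Loss

In this section, we show that both parameters are optimal. The examples constrain all measures, and hence all sets. Adding dummy input bits preserves their properties, so they also apply under the assumption of Corollary 3.4.

### 4.1 Density

**Theorem 4.1.** *For $\rho\in(0,1]$ and $\delta>0$, there are $b\in\mathbb N$ and $c_0>0$ such that the following holds for all large $n$. Let $\mathcal C$ contain all Boolean functions of the first $b$ input bits. There is $p^*:\{0,1\}^n\to\{0,1\}$ such that:*

*(a) $p^*$ is $(A(\rho)-\delta,T)$-hard for every $T$, and every Boolean circuit of size $c_02^n/n$ has squared error above $A(\rho)-\delta$.*

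*(b) For every $\gamma\in(0,1)$, every $\gamma$-hardcore measure has density at most $(\rho+\delta)/(1-\gamma)$.*

The target looks like a coin whose bias is visible to the tests. A hardcore must reweight these coins to a common bias $\mu$, discarding mass as it does so. We spread the biases so that no choice of $\mu$ retains more than $\rho$.

*Proof.* On $(0,1)$, the measure $-Q_\rho''$ has density $2\rho$ on $[\mu_0,1-\mu_0]$. If $\rho>1/2$, it also has an atom of mass $\rho-1/2$ at each end of that interval. Its total mass is $\min(2\rho,1)$. Place any remaining mass at $0$ to obtain a probability distribution $\nu$.

For $v\in(0,1)$, the function $\mu\mapsto\min\{v(1-\mu),(1-v)\mu\}$ vanishes at $0$ and $1$, and it is linear except that its slope drops by $1$ at $v$. For $v=0$, it vanishes identically. Consequently,
$$\mathbb E_{v\sim\nu}\min\{v(1-\mu),(1-v)\mu\}=Q_\rho(\mu),$$
since both sides have the same boundary values and the same second derivative. Integrating over $\mu$ and using (2) gives $\mathbb E_\nu[v(1-v)]=A(\rho)$. Dividing by $\mu(1-\mu)$ instead gives
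$$\mathbb E_\nu[m_\mu(v)]\le\rho\quad\text{for all }\mu\in(0,1),\qquad\text{where }m_\mu(v)=\min\Big\{\frac v\mu,\frac{1-v}{1-\mu}\Big\}.$$

Choose $M=2^b\ge8/\delta$. For $a\in[M]$, let $v_a$ be the $(a-\frac12)/M$ quantile of $\nu$. The distribution of $v_a$ for uniform $a$ agrees with $\nu$ to within $2/M$ on every interval. Both $v(1-v)$ and $m_\mu(v)$ take values in $[0,1]$ and have intervals as superlevel sets. Thus
$$\mathbb E_a[v_a(1-v_a)]\ge A(\rho)-\delta/4,\qquad\mathbb E_a[m_\mu(v_a)]\le\rho+\delta/4.$$

Let the first $b$ bits of the input encode $a$, and draw the values $p^*(a,x)\sim\operatorname{Ber}(v_a)$ independently. By Hoeffding's inequality, a fixed $[0,1]$-valued predictor has error at most $A(\rho)-\delta$ with probability at most $\exp(-\delta^22^n)$. For small $c_0$, a union bound shows that with probability $1-o(1)$ this happens for no circuit of size $c_02^n/n$.

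Let $\hat v_a$ be the mean of $p^*(a,\cdot)$. It converges in probability to $v_a$, and equals $v_a$ if $v_a\in\{0,1\}$. So with probability $1-o(1)$, every $a$ has $\hat v_a=(1+o(1))v_a$ and $1-\hat v_a=(1+o(1))(1-v_a)$. We may therefore fix $p^*$ such that, in addition,
$$\mathbb E_a[\hat v_a(1-\hat v_a)]>A(\rho)-\delta,\qquad\mathbb E_a[m_\mu(\hat v_a)]\le\rho+\delta\quad\text{for all }\mu.$$
Any function of the tests is a function of $a$, so the first inequality completes (a).

For (b), let $w$ be a $\gamma$-hardcore measure with density $\lambda$ and mean $\mu=\mathbb E_w[p^*]\in(0,1)$. Let $D_0$ and $D_1$ be the distributions of $a$ under $w$, conditioned on $p^*=0$ and $p^*=1$. Since
$$\operatorname{Cov}_w(c,p^*)=\operatorname{Var}_w(p^*)\,(\mathbb E_{D_1}[c]-\mathbb E_{D_0}[c]),$$
their statistical distance is below $\gamma$. Since $w\le1$, we have $\lambda\mu D_1(a)\le\hat v_a/M$ and $\lambda(1-\mu)D_0(a)\le(1-\hat v_a)/M$. Hence
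$$\lambda(1-\gamma)\le\lambda\sum_a\min\{D_0(a),D_1(a)\}\le\mathbb E_a[m_\mu(\hat v_a)]\le\rho+\delta.\qquad∎$$

### 4.2 Size Loss

We give the second example in every dimension. For $d\ge2$, it also supplies the tight bound on density.

**Theorem 4.2.** *Fix $d\ge1$. For all sufficiently small $\alpha$ and all $\gamma\in(0,\frac1{3d}]$, there is $T=\Omega(\alpha^{-d-1/2}\gamma^{-d-1})$ such that the following holds for all $s$ large enough in terms of $d,\alpha,\gamma$. There are $n$, a target $p^*:\{0,1\}^n\to[0,1]^d$, and classes $\mathcal C'\subseteq\mathcal C$ of Boolean circuits of size at most $s$ such that:*

*(a) $p^*$ is $(\alpha,T)$-hard for $\mathcal C$ and $(\alpha,T')$-hard for $\mathcal C'$ for every $T'$. Every Boolean circuit of size $Ts$ has squared error above $\alpha$.*

*(b) No measure is $\gamma$-hardcore for $\mathcal C$.*

*(c) Every measure that is $\gamma$-hardcore for $\mathcal C'$ has density $O(\alpha^{d-1/2}\gamma^{d-1})$.*

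The target is an easily computed grid point plus a small random perturbation. A good approximation must know the perturbation at a constant fraction of the grid points. A hardcore, on the other hand, must concentrate at a single grid point, so a test can spend all of its gates there.

**The Construction.** Choose powers of two $\sigma,r,B$ with
$$4\sqrt\alpha\le\sigma<8\sqrt\alpha,\qquad24d\gamma\sigma^2\le r<48d\gamma\sigma^2,\qquad\frac1{864\gamma^2\sigma^2}<B\le\frac1{432\gamma^2\sigma^2}.$$
For small $\alpha$, we have $\sigma,r\le1/2$ and $B\ge1$. A *row* is a point
$$a\in\big(2\sigma\mathbb Z\times(r\mathbb Z)^{d-1}\big)\cap[0,1)^d.$$
There are $M=1/(2\sigma r^{d-1})$ rows. For a large power of two $K$, the individuals are the triples $(a,x,e)$ with $a$ a row, $x\in[K]$, and $e\in[B]$, encoded by $n=\log_2(MKB)$ bits. Given $f:\mathcal X\to\{0,1\}$, set
$$p^*(a,x,e)=a+\big(\sigma f(a,x,e),0,\dots,0\big).$$
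The class $\mathcal C'$ contains all Boolean functions of $a$. The class $\mathcal C$ also contains the tests
$$c_{a^*,g,\xi}(a,x,e)=\mathbf 1[a=a^*]\cdot\mathbf 1[g(x)\xi(e)=1]$$
and their complements, for all rows $a^*$ and all $g\in\{\pm1\}^{[K]}$ and $\xi\in\{\pm1\}^{[B]}$.

**Lemma 4.3.** *For any $f$, let $w$ be $\gamma$-hardcore for $\mathcal C'$. Put $\mu=\mathbb E_w[p^*]$, $y=p_1^*-\mu_1$, and $V=\operatorname{Var}_w(p^*)$. Then $\mathbb E[w]\le16/M$, and some row $a^*$ satisfies*
$$\mathbb E_w\big[|y|\,\mathbf 1[a=a^*]\big]\ge\frac V{6\sigma}.$$

*Proof.* Let $H$ be the event $a_1\le\mu_1\le a_1+\sigma$. Its complement consists of the rows with $a_1>\mu_1$, on which $y>0$, and those with $a_1+\sigma<\mu_1$, on which $y<0$. The indicators of these two families are tests, so $\mathbb E_w[|y|\mathbf 1_{H^c}]\le2\gamma V$. In the same way, $\mathbb E_w|a_k-\mu_k|\le2\gamma V$ for $k\ge2$. All deviations are at most $1$, so
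$$V\le\mathbb E_w[y^2\mathbf 1_H]+2d\gamma V\le\mathbb E_w[y^2\mathbf 1_H]+\tfrac23V.$$
Since $|y|\le\sigma$ on $H$, it follows that
$$V\le3\sigma^2,\qquad\mathbb E_w[|y|\mathbf 1_H]\ge V/(3\sigma)>0.$$

All rows in $H$ have the same first coordinate $a_1^*$. For $k\ge2$, let $a_k^*$ be a grid value nearest to $\mu_k$. Every other grid value is at distance at least $r/2$ from $\mu_k$. By Markov's inequality, the event $J$ that $a_k\ne a_k^*$ for some $k\ge2$ satisfies
$$\Pr\nolimits_w[J]\le\frac{4d\gamma V}r\le\frac V{6\sigma^2}\le\frac12.$$
Thus $H\cap J$ contributes at most $V/(6\sigma)$ to $\mathbb E_w[|y|\mathbf 1_H]$. The remainder comes from the row $a^*$.

Finally, Chebyshev's inequality gives $\Pr_w[|y|>4\sigma]\le3/16$. The individuals outside $J$ with $|y|\le4\sigma$ therefore have probability at least $5/16$ under $w$. They lie in at most five rows, so $\frac5{16}\mathbb E[w]\le5/M$. ∎

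Within the row $a^*$, we use the approximation by random signs and block majorities due to Andreev, Clementi, and Rolim [ACR97]. Kumar [Kum25] combined it with a counting argument to prove the Boolean lower bound of $1/\gamma^2$.

*Proof of Theorem 4.2.* Every test has a circuit of size $O(K/\log K+M+B)$. For large $s$, we can therefore choose $K=\Theta(s\log s)$ so that all tests have size at most $s$.

(a) Choose $f$ uniformly at random. A predictor $h$ defines a guess $\hat f=\mathbf 1[h_1>a_1+\sigma/2]$, and has squared error at least $\sigma^2/4$ wherever $\hat f\ne f$. By Hoeffding's inequality, a fixed guess is wrong on at most a quarter of the population with probability at most $e^{-MKB/8}$.

If $h$ is a function of $a$ and of $T\ge1$ tests, there are at most $|\mathcal C|^T2^{M2^T}$ possible guesses. This is at most $2^{3KT}$ for large $K$, and the count includes every function of any number of tests from $\mathcal C'$. Boolean circuits of size $Ts$ give $2^{O(Ts\log(Ts))}=2^{O(KT)}$ further guesses. A union bound succeeds when $T$ is a sufficiently small constant times
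$$MB=\Theta(\sigma^{-2d-1}\gamma^{-d-1}).$$
For some $f$, every predictor under consideration then has error above $\sigma^2/16\ge\alpha$.

(b) Suppose $w$ is $\gamma$-hardcore for $\mathcal C$, and take $y,V,a^*$ from Lemma 4.3. Let
$$u_x(e)=\Pr\nolimits_w[i=(a^*,x,e)]\cdot y(a^*,x,e),$$
so that $\sum_x\|u_x\|_1\ge V/(6\sigma)$. For uniformly random $\xi$, the sum $Z_x=\sum_eu_x(e)\xi(e)$ has second moment $\|u_x\|_2^2$ and fourth moment at most $3\|u_x\|_2^4$. By Hölder's inequality,
$$\mathbb E_\xi|Z_x|\ge\frac{\|u_x\|_2}{\sqrt3}\ge\frac{\|u_x\|_1}{\sqrt{3B}}\ge12\gamma\sigma\|u_x\|_1.$$
Fix $\xi$ with $\sum_x|Z_x|\ge2\gamma V$, and let $g(x)$ be the sign of $Z_x$. Then
$$\operatorname{Cov}_w(c_{a^*,g,\xi},p_1^*)-\operatorname{Cov}_w(c_{a^*,-g,\xi},p_1^*)=\sum_x|Z_x|\ge2\gamma V.$$
One of these two tests violates the hardcore condition.

(c) By Lemma 4.3, the density is at most $16/M=O(\sigma^{2d-1}\gamma^{d-1})$. ∎

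## 5 Hardcore Lemma for Vector-Valued Functions

In this section, we show that for $d\ge2$ the two bounds of Theorem 4.2 can be attained together.

**Theorem 5.1.** *Fix $d\ge2$. For $\alpha,\gamma\in(0,1]$, there is $T=O(\alpha^{-d-1/2}\gamma^{-d-1})$ such that every $(\alpha,T)$-hard function $p^*:\mathcal X\to[0,1]^d$ has a $\gamma$-hardcore measure of density $\Omega(\alpha^{d-1/2}\gamma^{d-1})$.*

Throughout the section, suppose that no measure of density at least $\rho$ is $\gamma$-hardcore, for a value $\rho>0$ chosen below. Since $c=\int_0^1\mathbf 1[c\ge\theta]\,d\theta$, each such measure $w$ admits a Boolean function $\chi=\mathbf 1[c\ge\theta]$ and a coordinate $l$ with
$$|\operatorname{Cov}_w(\chi,p_l^*)|\ge\gamma\operatorname{Var}_w(p^*).\tag{3}$$

We again learn thresholds of one coordinate. The new difficulty is that the test in (3) may concern a different coordinate. We therefore maintain a running estimate of the other coordinates and add its error to the potential, so that either kind of test makes progress.

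**Lemma 5.2.** *Let $L\in(0,\frac12]$, $\kappa\in(0,1]$, $v\in\mathbb R^d$, $k\in[d]$, and $\mu=v_k\pm L/2$. Suppose that $\|p^*-v\|_\infty\le2L$ and $|p_k^*-\mu|\ge L/2$ on a set $U$. Then some circuit with $O(\kappa^{-1}(\gamma L)^{-d-1})$ tests outputs a bit that equals $\mathbf 1[p_k^*>\mu]$ on $U$, except on a subset of probability at most*
$$2\kappa\Pr[U]+O\big(\rho(\gamma L)^{1-d}\big).$$

The set $U$ is used only to choose the tests. The circuit need not recognize it.

*Proof.* Assume $k=1$, and put
$$y=\frac{p_1^*-\mu}{4L},\qquad z=\Big(\frac{p_l^*-v_l}{4L}\Big)_{l=2}^d.$$
On $U$, we have $\frac18\le|y|\le1$ and $z\in[-\frac12,\frac12]^{d-1}$. Let $t$ be a power of two in $(\gamma L/512,\gamma L/256]$, and let $\mathcal G=(t\mathbb Z\cap[-\frac12,\frac12])^{d-1}$. We maintain $F:\mathcal X\to t\mathbb Z$ and $G:\mathcal X\to\mathcal G$, both initially zero. Define
$$Z=yF-\tfrac12\|z-G\|_2^2,\qquad\Phi=\mathbb E[\mathbf 1_U\phi(Z)],\qquad w=\mathbf 1_U\,\omega(Z),\qquad\xi=(y,z-G).$$
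Initially $Z\ge-d/8$ on $U$, so $\Phi\le d\Pr[U]$. Call a level set $P$ of $G$ *heavy* if $w'=w\mathbf 1_P$ has density at least $\rho$.

We claim that for each heavy $P$ there are a coordinate $l$ and a function $u:\mathcal X\to\{0,\pm1\}$, using at most one test, with
$$\mathbb E_{w'}[u\xi_l]\ge\gamma L/64\ge4t.$$
If $|\mathbb E_{w'}[y]|\ge1/16$, a constant $u$ works with $l=1$. Otherwise, $\operatorname{Var}_{w'}(y)\ge\frac1{64}-\frac1{256}\ge\frac1{128}$, and so $\operatorname{Var}_{w'}(p^*)\ge L^2/8$. Because $G$ is constant on $P$, inequality (3) gives $\chi$ and $l$ with
$$\gamma L/32\le|\operatorname{Cov}_{w'}(\chi,\xi_l)|\le|\mathbb E_{w'}[\chi\xi_l]|+|\mathbb E_{w'}[\xi_l]|.$$
One of $\pm\chi$ and $\pm1$ proves the claim.

In one round, we update all heavy level sets simultaneously. On each, we add $tu$ to coordinate $l$ of $(F,G)$ and clip $G$ to its cube. Clipping can only increase $Z$ on $U$, so $Z$ increases there by at least $tu\xi_l-t^2/2$. By (1) and the monotonicity of $\phi$, the value $\phi(Z)$ increases by at most $w(-tu\xi_l+3t^2)$. Hence $\Phi$ drops by at least $t^2$ times the total weight $\sum_{P\text{ heavy}}\mathbb E[w\mathbf 1_P]$.

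Stop as soon as this weight is at most $\kappa\Pr[U]$. Since $\Phi\ge0$, this takes at most $d/(\kappa t^2)$ rounds, each using at most $|\mathcal G|=O(t^{1-d})$ tests. At the end, $\mathbb E[w]\le\kappa\Pr[U]+\rho|\mathcal G|$. Output $\mathbf 1[F>0]$. Wherever this is wrong on $U$, we have $Z\le0$ and hence $w\ge1/2$. The errors on $U$ thus have probability at most $2\mathbb E[w]$. ∎

*Proof of Theorem 5.1.* Let $\sigma\le1/2$ be a power of two, and set $\rho=\gamma^{d-1}\sigma^{2d-1}$. For $L=1,\frac12,\dots,\sigma$, we construct $h^{(L)}:\mathcal X\to L\mathbb Z^d$, starting from $h^{(1)}=0$. Call an individual *$L$-good* if $\|h^{(L')}-p^*\|_\infty\le L'$ at every scale $L'\ge L$. Every individual is $1$-good.

Given $h^{(2L)}$, let $U_v$ be the set of $2L$-good individuals with $h^{(2L)}=v$. Only $O(L^{-d})$ of these disjoint sets are nonempty. For each nonempty $U_v$, each coordinate $k$, and each threshold $\mu=v_k\pm L/2$, apply Lemma 5.2 with
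$$\kappa=(\sigma/L)^3,\qquad U=U_v\cap\{|p_k^*-\mu|\ge L/2\}.$$
Call the two resulting bits $g^+$ and $g^-$. Wherever $h^{(2L)}=v$, set
$$h_k^{(L)}=v_k+L(g^++g^--1).$$
If $U_v$ is empty, set $h^{(L)}=v$ there.

For a member of $U_v$ outside both exceptional sets, the possibilities are as follows.

| $(p_k^*-v_k)/L$ | $[-2,-1]$ | $[-1,0]$ | $[0,1]$ | $[1,2]$ |
|---|---|---|---|---|
| $g^++g^--1$ | $-1$ | $-1$ or $0$ | $0$ or $1$ | $1$ |

In every case, $|h_k^{(L)}-p_k^*|\le L$. The probability of being $2L$-good but not $L$-good is therefore
$$O\big((\sigma/L)^3+\rho\gamma^{1-d}L^{1-2d}\big)=O\big((\sigma/L)^3\big),$$
where we used $2d-1\ge3$. Such an individual has final error at most $2L+L+L/2+\dots\le4L$ in each coordinate. Thus
$$\mathbb E\|h^{(\sigma)}-p^*\|_2^2\le d\sigma^2+\sum_LO\big(L^2(\sigma/L)^3\big)=O(\sigma^2).$$
Since $d\ge2$, the number of tests is
$$\sum_LO\big(L^{-d}(L/\sigma)^3(\gamma L)^{-d-1}\big)=O(\sigma^{-2d-1}\gamma^{-d-1}).$$
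Taking $\sigma$ to be a sufficiently small constant times $\sqrt\alpha$ contradicts hardness. ∎

Apart from the tests, this predictor manipulates only dyadic numbers of $O(\log T)$ bits. For Boolean tests of size $s$, hardness against circuits of size $Ts+\operatorname{poly}(T)$ again suffices.

## 6 Hardcore Sets for Arbitrary Classes

We return to $d=1$ and to the exact setting of [DLLT23], in which the hardcore must be a set and nothing is assumed about the class or the distribution.

**Theorem 6.1.** *Let $\alpha\in(0,\frac14)$ and $\gamma\in(0,\frac13]$.*

*(a) There is $T=O(\alpha^{-2}\gamma^{-3})$ such that every $(\alpha,T)$-hard function $p^*:\mathcal X\to[0,1]$ has a $\gamma$-hardcore set of density at least $\alpha\gamma/4$. This set is the preimage of an interval under some $h\in R_T(\mathcal C)$.*

*(b) If $\alpha\le1/36$, there are a class and a target, $(\alpha,T)$-hard for every $T$, for which every $\gamma$-hardcore set has density $O(\alpha\gamma)$.*

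For (a), we boost on slices of the current predictor, as in branching-program and level-set boosting [MM02, GHK+23]. We choose the slices by mass rather than by width, so that every one of them is a candidate hardcore.

*Proof.* (a) Put $\rho=\alpha\gamma/4$, and start with $h=1/2$. While $\mathcal E=\mathbb E[(p^*-h)^2]$ exceeds $\alpha$, perform the following round.

Scan the level sets of $h$ in increasing order, and close a slice as soon as its mass reaches $\rho$. Let $t_S$ be the value at which the slice $S$ closes. Attach any leftover level sets to the last slice. Within $S$, the values below $t_S$ have mass less than $\rho$, and they lie above the previous closing value (or are at least $0$, for the first slice). The leftover also has mass less than $\rho$, and lies between the last closing value and $1$. Therefore
$$\sum_S\mathbb E[\mathbf 1_S|h-t_S|]\le\rho.\tag{4}$$

If some slice is $\gamma$-hardcore, we are done. Otherwise, let $\mathcal V=\sum_S\Pr[S]\operatorname{Var}(p^*\mid S)$. If $\mathcal V\le\mathcal E/2$, replace $h$ on each slice with the conditional mean of $p^*$, which at least halves $\mathcal E$.

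If $\mathcal V>\mathcal E/2$, choose a violating test $c_S$ for each slice. On $S$, define $u=\pm(c_S-\mathbb E[c_S\mid S])$, using the sign of the covariance. Then $|u|\le1$ and $\mathbb E[up^*]\ge\gamma\mathcal V\ge\gamma\mathcal E/2$. Since $u$ has mean zero on each slice, (4) gives $|\mathbb E[uh]|\le\rho\le\gamma\mathcal E/4$. Replace $h$ with $h+(\gamma\mathcal E/4)u$, clipped to $[0,1]$. This reduces $\mathcal E$ by at least $(\gamma\mathcal E/4)^2$.

In either case, $1/\mathcal E$ grows by at least $\gamma^2/16$. Unless we find a hardcore slice, we reach $\mathcal E\le\alpha$ within $O(1/(\alpha\gamma^2))$ rounds of at most $1/\rho$ tests each, contradicting hardness.

(b) Let $\sigma=3\sqrt\alpha\le1/2$, and take an integer $M\ge1/(\gamma\sigma^2)$. On the uniform population $[M]\times\{0,1\}$, define
$$p^*(a,b)=\frac a{2M}+\sigma b.$$
Let $\mathcal C$ contain all Boolean functions of $a$. Any function of the tests has error at least $\sigma^2/4>\alpha$.

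Let $S$ be a $\gamma$-hardcore set on which $p^*$ has mean $\mu$ and variance $V$. For each $a$ occurring in $S$, put $\bar y(a)=\mathbb E[p^*\mid a,S]-\mu$. The test $\mathbf 1[\bar y>0]$ shows that $\mathbb E_S|\bar y|\le2\gamma V$. By the law of total variance,
$$V\le\mathbb E_S[\bar y^2]+\sigma^2/4\le2\gamma V+\sigma^2/4.$$
Hence $V\le3\sigma^2/4$. By Markov's inequality, at least half of $S$ has $|\bar y|\le3\gamma\sigma^2$.

Because $S$ is a set, $\bar y(a)+\mu-a/(2M)$ equals $0$, $\sigma/2$, or $\sigma$. On this half of $S$, the number $a/(2M)$ therefore lies in one of three intervals of length $6\gamma\sigma^2$. This leaves at most $3(12\gamma\sigma^2M+1)\le39\gamma\sigma^2M$ values of $a$, so $\Pr[S]\le78\gamma\sigma^2=O(\alpha\gamma)$. ∎

If we duplicate every individual in this example many times, Corollary 3.4 provides hardcore sets of density $\Omega(\alpha)$. However, every set recognized by a function of the tests is still determined by $a$, so a hardcore of that kind has density $O(\alpha\gamma)$. No improvement in multicalibration algorithms can therefore give the optimal density by selecting level sets.

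The size loss needed for Theorem 6.1(a) remains open. Our results place it between $\Omega(\alpha^{-3/2}\gamma^{-2})$ and $O(\alpha^{-2}\gamma^{-3})$.
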